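\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Z}{\mathbf{Z}}

\begin{document}

\title{How Many Processors Can Reach the Optimal Average Profit in Pseudo-polynomial Time?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Cui showed that dividing tasks into $m$ groups of equal average profit takes pseudo-polynomial time for fixed $m$ and is strongly NP-hard in general. We ask how many such groups can be found when $m$ of them exist. Let $W$ be the product of the total profit and the total time. Finding $m/\gamma$ groups is strongly NP-hard for every constant $\gamma\ge1$. For every $\epsilon>0$, no pseudo-polynomial time algorithm finds $m/(\log W)^{1-\epsilon}$ groups, unless NP has randomized quasi-polynomial time algorithms. The exponent is best possible: we find $\Omega(m/(\log W\log\log W))$ groups in randomized pseudo-polynomial time. The same bounds hold for the number of processors on which the optimal max-min average profit of $m$ processors can be reached. Without any complexity assumption, the worst-case gap of the natural linear relaxation lies between $\Omega(\log W/(\log\log W)^2)$ and $O(\log W\log\log W)$.
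\end{abstract}

\section{Introduction}
Consider $n$ tasks with profits $a_i\in\Z^+$ and times $b_i\in\Z^+$, and write $S=\sum_i a_i$, $T=\sum_i b_i$ and $W=ST$. Starting from the multi-task $n$-vehicle exploration problem, Xu and Cui [11] introduced the problem of maximizing every processor's average profit (MAP),
$$\OPT_m=\max_{I_1,\ldots,I_m}\ \min_{1\le j\le m}\ \frac{\sum_{i\in I_j}a_i}{\sum_{i\in I_j}b_i},$$
where $I_1,\ldots,I_m$ ranges over the partitions of the tasks into $m$ nonempty groups. They also introduced fractional partition (FP), which asks whether all $m$ fractions can equal $S/T$. They solved both problems in time $O(mnW^{m-1})$, and proved both strongly NP-hard when $m$ is part of the input.

Much room is left between these two results. Merging groups never lowers the smallest average, so a given average is easier to reach on fewer processors. Suppose that it can be reached on $m$ processors. In pseudo-polynomial time, the algorithm of [11] reaches it on any constant number of them, while the hardness result only excludes reaching it on all $m$. How many processors can a pseudo-polynomial time algorithm serve?

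After the substitution $w_i=Ta_i-Sb_i$, the question for FP becomes that of partitioning integers into as many zero-sum sets as possible. The complexity and approximability of that problem have been studied in connection with settling debts [12] and comparing genomes [7]. However, a reduction that writes exponentially large numbers says nothing about pseudo-polynomial time. We know of no earlier result that excludes every constant ratio in pseudo-polynomial time, and of no earlier pseudo-polynomial time algorithm with a polylogarithmic ratio. The recent bounds of Bringmann, D\"urr and W\k{e}grzycki [3] concern a different quantity, the running time of exact algorithms for a fixed number of groups. They assume the Exponential Time Hypothesis, which we do not use.

We show that the best possible loss in the number of processors is $(\log W)^{1\pm o(1)}$, provided that NP has no randomized quasi-polynomial time algorithms. More precisely, we prove the following.
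\begin{itemize}
\item For FP and MAP, losing only a constant factor is strongly NP-hard (Theorem 1). Losing only $(\log W)^{1-\epsilon}$ is impossible in pseudo-polynomial time under the above assumption (Theorem 2). Both statements hold when all times equal one.
\item For FP and MAP, a randomized pseudo-polynomial time algorithm loses $O(\log W\log\log W)$ (Theorems 5 and 6).
\item The algorithm for FP achieves this factor even against the linear relaxation. An explicit example has a relaxation gap of $\Omega(\log W/(\log\log W)^2)$ (Theorem 3).
\end{itemize}

The obstacle to a lower bound is that short numbers have many accidental zero sums, so a reduction can control only small groups. With one graph as its source, our construction would give a gap of only about $\sqrt{\log W}$. We therefore use a sequence of graphs, one for each scale of group size. Small groups are tested against a graph of large degree and large gap. Large groups, of which there are fewer, are tested against a graph of small degree and small gap.

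The algorithm colors the tasks at random and looks for one group in each color class, as is done for domatic partitions [6]. Its analysis adapts the method of Alon, Buci\'c, Sauermann, Zakharov and Zamir [1] for rainbow cycles in undirected graphs. From [1] come the passage to an expander, the use of two random palettes, and the observation that a boundary edge helps whether or not its color has been sampled. We run this argument with a logarithmic potential and a continuous sampling rate, as does the short proof of their theorem by Lin [9]. Our steps are directed, since a task can be added to a group but not subtracted from it. We obtain expansion in both directions by measuring density in whole closed walks.

Section 2 fixes the models. Section 3 contains the lower bounds and the example, and Section 4 the algorithm. Section 5 lists what remains open.

\section{The models}
Let $I=\{1,\ldots,n\}$, where $n\ge2$ and $1\le m\le n$. Since $W\ge n^2$, pseudo-polynomial time means time $W^{O(1)}$. We write $\log$ for the logarithm to base two, and $\alpha(G)$ for the independence number of a graph $G$.

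\begin{definition}[Balanced groups]
The average of a nonempty set $Z\subseteq I$ is $(\sum_{i\in Z}a_i)/(\sum_{i\in Z}b_i)$. The set is balanced if its average is $S/T$. The largest number of sets in a partition of $I$ into balanced sets is denoted by $\mu$.
\end{definition}

A disjoint union of balanced sets is balanced, so FP has a solution exactly when $m\le\mu$. In any partition, $S/T$ is a weighted mean of the averages of the groups. Hence $\OPT_m\le S/T$, and if no group has average below $S/T$, then all groups are balanced.

\begin{definition}[Processor ratio]
An algorithm for MAP has processor ratio $\rho$ if it returns a partition of $I$ into at least $m/\rho$ groups, each of average at least $\OPT_m$. An algorithm for FP has processor ratio $\rho$ if it does so whenever $m\le\mu$. A randomized algorithm must succeed with probability at least $2/3$.
\end{definition}

An algorithm of either kind distinguishes $\mu\ge m$ from $\mu<m/\rho$: we run it and check whether its output is a partition into at least $m/\rho$ balanced sets.

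\begin{definition}[Linear relaxation]
A weighted packing of a family of nonempty subsets of $I$ assigns a weight $y_Z\ge0$ to each member $Z$, so that $\sum_{Z\ni i}y_Z\le1$ for every $i\in I$. Its value is $\sum_Zy_Z$. The largest value of a weighted packing of balanced sets is denoted by $\mu^*$.
\end{definition}

Clearly $\mu\le\mu^*$.

\section{Complexity analysis}
The first subsection encodes a sequence of graphs as one instance of FP. The second derives the hardness results, and the third gives the unconditional example.

\subsection{Encoding graphs by short numbers}

\begin{lemma}
Let $m\ge1$, $h\ge1$ and $1=t_0\le t_1\le\cdots\le t_h$ be integers. For $\ell=1,\ldots,h$, let $G_\ell=(V_\ell,E_\ell)$ be a graph whose degrees are at most an integer $\Delta_\ell\ge1$. Put
$$n=1+m+\sum_{\ell=1}^h(|V_\ell|+|E_\ell|),\qquad D=\sum_{\ell=1}^h(1+2t_\ell\Delta_\ell).$$
In time polynomial in $n$ and $D$, one can construct $n$ tasks with unit times such that $D\le\log W=O(D\log n)$ and
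\begin{equation}\label{main}
\min\{m,\alpha(G_1),\ldots,\alpha(G_h)\}\ \le\ \mu-1\ \le\ \frac{m}{t_h}+\sum_{\ell=1}^h\frac{\alpha(G_\ell)}{t_{\ell-1}}.
\end{equation}
\end{lemma}

\begin{proof}
There are $m$ tasks called roots, one task for each vertex and each edge of each graph, and one closing task.

{\it Step 1.} We give every task except the closing task a vector in $\Z^D$. For each $\ell$ there is one counting coordinate and one block of $2t_\ell\Delta_\ell$ further coordinates. Choose a prime $P$ with $n<P\le2n$, so that $P\ge3$. Give the edges $e\in E_\ell$ distinct labels $x_e\in\{1,\ldots,n\}$, and let
$$c(e)=\left(x_e^{\,j}\bmod P\right)_{0\le j<2t_\ell\Delta_\ell},$$
with entries in $\{0,\ldots,P-1\}$. The first entry is $1$. By the Vandermonde determinant, any $2t_\ell\Delta_\ell$ or fewer of these vectors are linearly independent modulo $P$. The nonzero entries of the task vectors are as follows.
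\begin{itemize}
\item A root has $1$ in every counting coordinate.
\item A vertex $v\in V_\ell$ has $-1$ in counting coordinate $\ell$, and $-\sum_{e\ni v}c(e)$ in block $\ell$.
\item An edge $e\in E_\ell$ has $c(e)$ in block $\ell$.
\end{itemize}

{\it Step 2.} We turn vectors into profits. Every entry of a subset sum of the vectors has absolute value at most $2n^3$. Put $Q=4n^3$, and replace the vector $(u_0,\ldots,u_{D-1})$ of task $i$ by $z_i=\sum_ju_jQ^j$. Every subset sum of these integers has absolute value less than $Q^D$. It vanishes only if the corresponding vector sum does, since otherwise the first nonzero entry of the vector sum would be divisible by $Q$. Give the closing task the integer that makes the sum of all $z_i$ zero, and set
$$a_i=Q^D+z_i\ge1,\qquad b_i=1.$$
Then $S/T=Q^D$ and $W=n^2Q^D$. A nonempty set avoiding the closing task is balanced exactly when its vectors sum to zero. Call such a balanced set {\it ordinary}. The complement of a union of disjoint ordinary sets is nonempty and balanced. Thus $\mu-1$ is the largest number of disjoint ordinary sets.

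{\it Step 3.} Choose one root and one vertex of each graph, and add all edges incident with the chosen vertices. This gives an ordinary set. Distinct roots and distinct members of an independent set of each graph give disjoint ordinary sets. This proves the first inequality of (\ref{main}).

{\it Step 4.} Let $Z$ be an ordinary set, and let $t(Z)$ be its number of roots. The counting coordinates show that $|Z\cap V_\ell|=t(Z)$ for every $\ell$. Let $d_Z(e)$ be the number of endpoints of $e$ in $Z$, and let $1_Z$ be the indicator of $Z$. Block $\ell$ says that
\begin{equation}\label{block}
\sum_{e\in E_\ell}\bigl(1_Z(e)-d_Z(e)\bigr)\,c(e)=0.
\end{equation}
Its first entry gives
$$|Z\cap E_\ell|=\sum_{e\in E_\ell}d_Z(e)\le t(Z)\Delta_\ell.$$
In particular $t(Z)\ge1$, since otherwise $Z$ would be empty. Moreover, at most $2t(Z)\Delta_\ell$ coefficients in (\ref{block}) are nonzero. If $t(Z)\le t_\ell$, linear independence forces all coefficients to vanish modulo $P$. They lie between $-2$ and $1$, so $d_Z(e)=1_Z(e)$ for every $e\in E_\ell$.

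Now let $\mathcal F$ be a family of disjoint ordinary sets. Sum the last identity over all $Z\in\mathcal F$ with $t(Z)\le t_\ell$. Each edge of $G_\ell$ belongs to at most one of these sets, so it has at most one endpoint in their union. Their vertices in $G_\ell$ therefore form an independent set, and
\begin{equation}\label{level}
\sum_{Z\in\mathcal F:\ t(Z)\le t_\ell}t(Z)\le\alpha(G_\ell).
\end{equation}
Hence at most $\alpha(G_\ell)/t_{\ell-1}$ members of $\mathcal F$ satisfy $t_{\ell-1}\le t(Z)\le t_\ell$. As there are only $m$ roots, at most $m/t_h$ members satisfy $t(Z)>t_h$. This proves the second inequality of (\ref{main}).
\end{proof}

\subsection{Hardness of approximation}

\begin{theorem}
For every constant $\gamma\ge1$, it is NP-hard to distinguish $\mu\ge m$ from $\mu<m/\gamma$ on instances with unit times and $W\le n^{C}$, where $C$ depends only on $\gamma$. Hence, unless $\mathrm{P}=\mathrm{NP}$, neither FP nor MAP has a deterministic pseudo-polynomial time algorithm with constant processor ratio.
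\end{theorem}

\begin{proof}
We use the following consequence of [2]; see also [10]. For every integer $g\ge2$ there is a constant $\Delta$ such that, given a graph $G$ of maximum degree at most $\Delta$ and an integer $1\le m\le|V(G)|$, it is NP-hard to distinguish $\alpha(G)\ge m$ from $\alpha(G)\le m/g$.

Take $g=\lceil4\gamma\rceil$, and apply Lemma 1 with $h=1$, $G_1=G$ and $t_1=g$. Then $D$ is constant, so $W$ is polynomial in $n$. In the first case $\mu\ge m$. In the second case $1\le\alpha(G)\le m/g$, and so $\mu\le3m/g<m/\gamma$.
\end{proof}

For a growing gap we need graphs whose degree is not much larger than their gap, over a whole range of gaps. Reductions of this kind are known [4, 10], and rest on the graph of [5] and the sampling of [13]. We include a proof of the form that we need.

\begin{lemma}
Fix $\eta>0$. There is a randomized polynomial time algorithm that takes a SAT formula $\varphi$ of length $N\ge2$ and an integer $1\le\gamma\le N$, and returns a graph $H$ and a positive integer $M\le N^{O(1)}$. The integer $M$ depends only on $\varphi$. With probability at least $1-1/N$, all of the following hold:
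\begin{enumerate}
\item[(a)] the maximum degree of $H$ is $O(\gamma^{1+\eta}\log^2N)$;
\item[(b)] if $\varphi$ is satisfiable, then $\alpha(H)\ge\gamma M$;
\item[(c)] if $\varphi$ is unsatisfiable, then $\alpha(H)\le M$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\it Step 1.} H{\aa}stad and Khot [8] proved that for every fixed $k$, SAT has a nonadaptive polynomial time verifier that uses logarithmic randomness, reads $q=k^2+4k$ proof bits, has perfect completeness, and has soundness at most $2^{1-k^2}$. Put $f=2^{4k+2}$ and $s=2^{2-k^2}$, and choose $k\ge2$ so large that $f\le s^{-\eta}$.

List the verifier's constraints, one for each random string, padding each to exactly $q$ distinct variables. Delete those with more than $f$ satisfying assignments. If $\varphi$ is unsatisfiable, soundness applied to a uniformly random proof shows that the mean number of satisfying assignments was at most $2^q2^{1-k^2}=f/2$. So at least half of the constraints remain, and no assignment satisfies more than a fraction $s$ of them. If $\varphi$ is satisfiable, the remaining constraints can be satisfied together. Should none remain in this case, use one constraint with exactly one satisfying assignment. Repeat the list $N$ times, and let $R\ge N$ be its new length. Set $M=2qR$.

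{\it Step 2.} For each variable, create as many copies as there are constraints containing it. There are $qR$ copies in all. A {\it test} is a uniformly random constraint from the list, with each variable replaced by an independent, uniformly random copy of it. A given copy occurs in a test with probability $1/R$. If $\varphi$ is unsatisfiable, any fixed assignment to the copies passes a test with probability at most $s$. Indeed, we may first choose one copy of every variable, which defines an assignment to the original variables, and then choose the constraint.

Let $r$ be the least integer with $s^r\le1/(6\gamma)$. Then $r=O(\log N)$ and $f^r\le(6\gamma/s)^\eta$. A {\it round} consists of $r$ independent tests. Draw $\gamma M$ independent rounds. A vertex of $H$ is a round together with an assignment to the copies in that round which passes all its tests. Two vertices are adjacent if they disagree on some copy. Each round contributes at most $f^r$ vertices, and $\alpha(H)$ is the largest number of rounds passed by one assignment. This gives (b).

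{\it Step 3.} If $\varphi$ is unsatisfiable, the probability that some assignment passes $M$ rounds is at most
$$2^{qR}\binom{\gamma M}{M}(6\gamma)^{-M}\le2^{qR}(\mathrm e/6)^M\le2^{-qR}\le\frac1{2N}.$$
The number of tests containing a given copy is binomial with mean $2qr\gamma$. Put $\theta=12qr\gamma+\log(2qRN)=O(\gamma\log N)$. Since $\theta$ is at least six times the mean, the Chernoff bound shows that this number reaches $\theta$ with probability at most $2^{-\theta}$. Thus, except with probability $1/(2N)$, every copy lies in fewer than $\theta$ tests. In that event every degree is at most $qr\theta f^r=O(\gamma^{1+\eta}\log^2N)$. This gives (c) and (a).
\end{proof}

\begin{theorem}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}\bigl(2^{(\log N)^{O(1)}}\bigr)$, and fix $0<\epsilon<1$. No bounded-error randomized algorithm with running time $2^{(\log W)^{O(1)}}$ distinguishes
$$\mu\ge m\qquad\text{from}\qquad\mu<\frac{m}{(\log W)^{1-\epsilon}},$$
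even for unit times. In particular, neither FP nor MAP has a randomized pseudo-polynomial time algorithm with processor ratio $(\log W)^{1-\epsilon}$.
\end{theorem}

\begin{proof}
Let $\varphi$ be a formula of sufficiently large length $N$, and let $g=2^h$ be the least power of two with $g\ge(\log N)^{10/\epsilon}$. Then $g\le N$.

{\it Step 1.} For $\ell=1,\ldots,h$, apply Lemma 2 with $\eta=\epsilon/2$ and $\gamma=g/2^\ell$. Let $G_\ell$ consist of $2^\ell$ disjoint copies of the resulting graph, and let $\Delta_\ell$ be the bound in (a), rounded up. All $h$ applications succeed with probability at least $1-h/N$, and we assume below that they do. (If a degree bound fails, the reduction stops with an arbitrary answer.) Apply Lemma 1 with
$$m=gM,\qquad t_\ell=2^\ell.$$

{\it Step 2.} If $\varphi$ is satisfiable, then $\alpha(G_\ell)\ge gM$ for every $\ell$, so $\mu\ge m$. If it is not, then $\alpha(G_\ell)\le2^\ell M$, and (\ref{main}) gives
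$$\mu\le1+M+2hM\le\frac{4h}{g}\,m.$$

{\it Step 3.} The number of tasks is polynomial in $N$. For every $\ell$,
$$t_\ell\Delta_\ell=O\bigl(2^\ell(g/2^\ell)^{1+\epsilon/2}\log^2N\bigr)=O\bigl(g^{1+\epsilon/2}\log^2N\bigr).$$
Since $\log^3N\le g^{3\epsilon/10}$ and $h=\log g$, for large $N$ we obtain
$$\log W=O\bigl(hg^{1+\epsilon/2}\log^3N\bigr),\qquad\text{hence}\qquad\log W\le g^{1+\epsilon}.$$
It follows that $(\log W)^{1-\epsilon}\le g^{1-\epsilon^2}<g/(4h)$, so Step 2 gives the required gap. The reduction takes polynomial time, and $\log W=(\log N)^{O(1)}$. An algorithm as in the statement would therefore decide SAT with bounded error in time $2^{(\log N)^{O(1)}}$.
\end{proof}

\subsection{An unconditional example}

\begin{theorem}
There are instances with unit times and arbitrarily large $W$ for which
$$\mu=2\qquad\text{and}\qquad\mu^*=\Omega\left(\frac{\log W}{(\log\log W)^2}\right).$$
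\end{theorem}

\begin{proof}
Let $m=2^h$ and $t_\ell=2^\ell$. Let $G_\ell$ be the disjoint union of $2^{\ell-1}$ cliques of size $\Delta_\ell=2^{h-\ell+1}$. It has $m$ vertices, and $\alpha(G_\ell)=t_{\ell-1}$. In Lemma 1 we have $D=h(4m+1)$ and $\log n=O(h)$. Thus $m\le\log W=O(mh^2)$, which implies $m=\Omega(\log W/(\log\log W)^2)$.

By (\ref{level}), no ordinary set satisfies $t_{\ell-1}<t(Z)\le t_\ell$. Since $t_h=m$, every ordinary set has exactly one root. By (\ref{level}) with $\ell=1$, no two ordinary sets are disjoint. Hence $\mu=2$.

For $j=1,\ldots,m$, take the ordinary set formed by the $j$th root, the $j$th vertex of each graph, and the edges incident with these vertices. Every task lies in at most two of these $m$ sets. Giving each set weight $1/2$ shows that $\mu^*\ge m/2$.
\end{proof}

\section{Pseudo-polynomial algorithm}
We now show that the exponent in Theorem 2 cannot be raised above one. We first work with any integers $w_1,\ldots,w_n$ whose subset sums all lie in $[-W,W]$, where $W$ is a positive integer. Write $w(Z)=\sum_{i\in Z}w_i$. A {\it zero-sum set} is a nonempty $Z\subseteq I$ with $w(Z)=0$. Let $\nu$ be the largest value of a weighted packing of zero-sum sets, and put
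$$\Lambda=\ln(4W+1)\cdot\ln\bigl(1+\ln(4W+1)\bigr).$$

\begin{lemma}
Suppose that all $w_i$ are nonzero and $\nu>0$. Put $K=\nu/(2\ln(4W+1))$. There is a set $U\subseteq\Z$ with $2\le|U|\le4W+1$ such that, for every nonempty $X\subseteq U$ and each $\sigma\in\{1,-1\}$,
\begin{equation}\label{expand}
\sum_{i\in I}\bigl|\{u\in X:\ u+\sigma w_i\in U\setminus X\}\bigr|\ \ge\ K|X|\ln\frac{|U|}{|X|}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a weighted packing $(y_Z)$ of value $\nu$. For a zero-sum set $Z$ and an integer $v$, start at $v$ and add the numbers $w_i$, $i\in Z$, in increasing order of index. This is a closed walk $(Z,v)$, to which we give weight $y_Z$. For finite $X\subseteq\Z$, let $\omega(X)$ be the total weight of the walks that stay inside $X$. Since no $w_i$ is zero, $\omega(X)=0$ when $|X|=1$.

The set $U_0=\{-2W,\ldots,2W\}$ contains every walk with $|v|\le W$, so
$$\omega(U_0)\ge(2W+1)\nu\ge K|U_0|\ln|U_0|.$$
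Let $U\subseteq U_0$ be minimal under inclusion subject to $|U|\ge2$ and $\omega(U)\ge K|U|\ln|U|$. Every nonempty proper subset $X$ of $U$ then has $\omega(X)\le K|X|\ln|X|$. For such an $X$, the walks inside $U$ that meet both $X$ and $U\setminus X$ have total weight
\begin{align*}
\omega(U)-\omega(X)-\omega(U\setminus X)&\ge K\bigl(|U|\ln|U|-|X|\ln|X|-|U\setminus X|\ln|U|\bigr)\\
&=K|X|\ln\frac{|U|}{|X|}.
\end{align*}

Each of these walks is closed, so it has a step from some $u\in X$ to $u+w_i\in U\setminus X$. Charge its weight to one such pair $(i,u)$. The set $Z$ and the pair $(i,u)$ determine the starting point $v$. Hence a pair receives at most $\sum_{Z\ni i}y_Z\le1$, which proves (\ref{expand}) for $\sigma=1$. Each of the walks also has a step from some $u-w_i\in U\setminus X$ to $u\in X$, and the same charging handles $\sigma=-1$. The case $X=U$ is trivial.
\end{proof}

Let $F_p$ be the random subset of $I$ containing each index independently with probability $p$. The following bound does not depend on the sizes of the sets in the packing. It applies even when $F_p$ is very unlikely to contain any one of them.

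\begin{theorem}
Suppose that all $w_i$ are nonzero, all subset sums lie in $[-W,W]$, and $\nu>0$. For $0<p\le1$,
$$\Pr[F_p\text{ contains no zero-sum set}]\le\frac{80\Lambda}{p\nu}.$$
\end{theorem}

\begin{proof}
Take $U$ and $K$ from Lemma 3, and fix $v\in U$. For $F\subseteq I$ and $\sigma\in\{1,-1\}$, let
$$X_\sigma(F)=U\cap\{v+\sigma w(J):J\subseteq F\}.$$
This set contains $v$ and grows with $F$. Fix $\sigma$ for Steps 1 and 2, and put $\beta(F)=|X_\sigma(F)|/|U|$. On $(0,1]$ define the increasing function
$$\Phi(x)=-\ln\ln\frac{\mathrm e}{x},\qquad\text{with}\qquad\Phi'(x)=\frac1{x\ln(\mathrm e/x)},$$
and let
$$g_i(F)=\Phi\bigl(\beta(F\cup\{i\})\bigr)-\Phi\bigl(\beta(F\setminus\{i\})\bigr)\ge0.$$

{\it Step 1.} We show that $\sum_ig_i(F)\ge K/10$ whenever $\beta(F)\le3/4$. Write $X=X_\sigma(F)$ and $\beta=\beta(F)$, and put
$$Y_i=\{u\in X:u+\sigma w_i\in U\setminus X\},\qquad\delta_i=|Y_i|/|U|\le\beta.$$
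If $i\notin F$, adding $i$ brings in all the new points $u+\sigma w_i$ with $u\in Y_i$. Hence $\beta(F\cup\{i\})\ge\beta+\delta_i$. If $i\in F$, no $u\in Y_i$ lies in $X_\sigma(F\setminus\{i\})$, since otherwise $u+\sigma w_i$ would lie in $X$. Hence $\beta(F\setminus\{i\})\le\beta-\delta_i$.

In either case, $g_i(F)$ is at least the integral of $\Phi'$ over an interval of length $\delta_i$ inside $(0,\min\{1,2\beta\}]$. On that range $x\ln(\mathrm e/x)\le2\beta\ln(\mathrm e/\beta)$. For $x\le\beta$ this holds because the left side is increasing, and for $x\ge\beta$ because $\ln(\mathrm e/x)\le\ln(\mathrm e/\beta)$. Using (\ref{expand}) and $\ln(1/\beta)\ge\ln(4/3)>1/4$, we get
$$\sum_ig_i(F)\ge\frac{\sum_i\delta_i}{2\beta\ln(\mathrm e/\beta)}\ge\frac{K\ln(1/\beta)}{2(1+\ln(1/\beta))}\ge\frac K{10}.$$

{\it Step 2.} The expectation of a function of a random subset is multilinear in the individual inclusion probabilities. The chain rule therefore gives the first equality below, which is the Margulis--Russo formula. For $0\le x\le p'\le1$, Step 1 and the monotonicity of $\beta$ give
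$$\frac{d}{dx}\,\mathrm E\,\Phi(\beta(F_x))=\sum_i\mathrm E\,g_i(F_x)\ge\frac K{10}\Pr[\beta(F_x)\le\tfrac34]\ge\frac K{10}\Pr[\beta(F_{p'})\le\tfrac34].$$
All values $\Phi(\beta(F))$ lie between $-\ln(1+\ln|U|)$ and $0$. Integrating from $0$ to $p'>0$ yields
\begin{equation}\label{half}
\Pr[\beta(F_{p'})\le\tfrac34]\le\frac{10\ln(1+\ln|U|)}{Kp'}\le\frac{20\Lambda}{p'\nu}.
\end{equation}

{\it Step 3.} Split $F_p$ into disjoint sets $F^+$ and $F^-$ by independent fair coins. Each is distributed as $F_{p/2}$. By (\ref{half}) for both signs, except with probability at most $80\Lambda/(p\nu)$, each of $X_1(F^+)$ and $X_{-1}(F^-)$ has more than $3|U|/4$ points. Their intersection then has more than $|U|/2\ge1$ points, so it contains some $u\ne v$. Thus
$$w(J^+)=u-v=-w(J^-)$$
for some $J^+\subseteq F^+$ and $J^-\subseteq F^-$. These sets are disjoint and nonempty, and their union is a zero-sum set.
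\end{proof}

\begin{lemma}
Suppose that $w(I)=0$ and all subset sums lie in $[-W,W]$. A randomized algorithm using $O(nW\log n)$ arithmetic operations always returns a partition of $I$ into zero-sum sets. With probability at least $2/3$, it has at least $\nu/(1920\Lambda)$ sets.
\end{lemma}

\begin{proof}
Make each index with $w_i=0$ a set of its own and remove it. This gains one set and lowers $\nu$ by at most one. So it suffices to treat a nonempty list of nonzero numbers.

For each power of two $c=1,2,4,\ldots$ not exceeding $n$, color the indices independently and uniformly with $c$ colors. In each color class, find a zero-sum set if there is one. For this we use the usual table, which records for each prefix of the class and each integer in $[-W,W]$ whether it is the sum of a nonempty subset of the prefix. All classes together take $O(nW)$ operations. Keep the value of $c$ that gives the most sets. At least one set is found for $c=1$. The unused numbers sum to zero, and we add them to one of the sets.

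If $\nu<480\Lambda$, one set is enough. Otherwise, since $\nu\le n$, one of the values tried satisfies
$$\frac{\nu}{960\Lambda}<c\le\frac{\nu}{480\Lambda}.$$
By Theorem 4, each of its classes fails with probability at most $1/6$. By Markov's inequality, at least $c/2$ classes succeed with probability at least $2/3$.
\end{proof}

We return to tasks, with $W=ST\ge4$, and put $\rho=1920\Lambda=O(\log W\log\log W)$.

\begin{theorem}
For general $m$, FP has a randomized algorithm with processor ratio $O(\log W\log\log W)$ that uses $O(nW\log n)$ arithmetic operations. Moreover, every instance satisfies $\mu^*=O(\mu\log W\log\log W)$.
\end{theorem}

\begin{proof}
Put $w_i=Ta_i-Sb_i$. Then $w(I)=0$, all subset sums lie in $[-W,W]$, and the zero-sum sets are the balanced sets. Thus $\nu=\mu^*$. With probability at least $2/3$, Lemma 4 gives a partition into at least $\mu^*/\rho\ge\mu/\rho$ balanced sets. The existence of this partition also shows that $\mu\ge\mu^*/\rho$.
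\end{proof}

\begin{theorem}
For general $m$, MAP has a randomized algorithm with processor ratio $O(\log W\log\log W)$ that uses $O(W^3\log W)$ arithmetic operations.
\end{theorem}

\begin{proof}
Consider each pair of integers $1\le s\le S$ and $1\le t\le T$ with $s/t\le S/T$. Put $w_i=ta_i-sb_i$, and append $tS-sT$ fillers, each equal to $-1$. The list has at most $2W$ terms and sums to zero. Its positive terms sum to at most $tS\le W$, so all subset sums lie in $[-W,W]$.

Apply Lemma 4 and delete the fillers. No zero-sum set consists of fillers alone, so no group disappears. Each resulting group $Z$ has $w(Z)\ge0$, which means that its average is at least $s/t$. Among the pairs that give at least $m/\rho$ groups, choose one with the largest $s/t$ and return its partition. If there is no such pair, return $\{I\}$. There are at most $W$ pairs, which gives the running time.

One of the pairs has $s/t=\OPT_m$. For this pair, each group $I_j$ of an optimal partition has $w(I_j)\ge0$, and these numbers sum to $tS-sT$. Adding $w(I_j)$ fillers to $I_j$ gives $m$ disjoint zero-sum sets, so $\nu\ge m$. With probability at least $2/3$, this pair therefore gives at least $m/\rho$ groups. In that event the returned partition has at least $m/\rho$ groups, each of average at least $\OPT_m$.
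\end{proof}

\section{Conclusion and future work}
Randomized pseudo-polynomial time suffices to reach the optimal average profit of $m$ processors on $\Omega(m/(\log W\log\log W))$ of them. Unless NP has randomized quasi-polynomial time algorithms, the exponent of $\log W$ in this statement cannot be lowered, even for fractional partition with unit times. Theorems 3 and 5 determine the worst-case gap of the linear relaxation up to a factor $O((\log\log W)^3)$, with no assumption.

We have not determined the lower-order factors, and we do not know a deterministic algorithm with the same guarantee. Also, in the instances of Theorem 2 the number of processors is $W^{o(1)}$. It would be interesting to know whether a processor ratio depending only on $\delta$ can be achieved in pseudo-polynomial time when $m\ge W^\delta$.

\end{document}
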